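# The Cost of Model Misspecification in Expected Test Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions for non-decomposable metrics are usually computed from a model of the conditional class probability. We determine the worst-case cost of a model error $\varepsilon$ in the Expected Test Utility (ETU) setting, for a family of metrics that contains $F_\beta$ and Jaccard. We assume only that the $n$ test examples are i.i.d. and that the positive class prior is bounded away from zero. When $\varepsilon$ is measured in the supremum norm, the plug-in rule has expected regret

$$O\big(\min\{\varepsilon,\ \varepsilon/\sqrt n+\varepsilon^2\sqrt n\}\big),$$

and for $n$ above a constant no procedure achieves a smaller worst-case order. The cost is therefore not monotone in the test size. It falls to $\varepsilon^{3/2}$ at $n\approx1/\varepsilon$, and at $n\approx1/\varepsilon^2$ it returns to $\varepsilon$, which is the cost under Population Utility (PU). We prove matching bounds for every $L_r$ norm. For $n\ge C/\varepsilon$, the lower bounds hold even with a perfectly calibrated model and a validation sample of any finite size.

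## 1. Introduction

Metrics such as the F-measure can be optimized in two senses. PU applies the metric to the population confusion matrix, while ETU takes its expected value on a test set of size $n$. Ye et al. (2012) and Dembczyński et al. (2017) showed that the two agree as $n\to\infty$. Both papers also suggest that ETU suffers more from an inaccurate probability model. In particular, Dembczyński et al. (2017, Section 4.2) bound the ETU regret by $\tilde O(1/\sqrt n)$ plus bias terms that can be as large as the model error $\varepsilon$. We ask how far a guarantee in terms of $n$ and $\varepsilon$ can be improved.

The later distribution-free guarantees that we know of are at best linear in $\varepsilon$. This holds for ETU (Dai & Li, 2023; Schultheis et al., 2023), for its online version (Kotłowski et al., 2026), and for PU (Kotłowski & Dembczyński, 2017). Faster PU rates are known under a margin assumption, which limits the probability mass near the optimal threshold (Yan et al., 2018; Chzhen, 2019; Della Vecchia, 2026).

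We show that for the F-measure and related metrics, ETU admits faster rates without such an assumption. The ETU threshold depends on the whole test set (Lewis, 1995; Lipton et al., 2014). Each borderline input lowers it by order $1/n$, and the number of borderline inputs is random. A large group of inputs that are hard to classify therefore makes the threshold fluctuate, and the threshold rarely stays close to the group. This is an anti-concentration effect of the Littlewood–Offord type (Erdős, 1945).

**Contributions.** For the metrics of Definition 1 and a positive class prior bounded away from zero:

- We bound the ETU regret of the plug-in rule in terms of the $L_r$ error of the model, for all $1\le r\le\infty$ (Section 3.1).
- We construct examples showing that no procedure improves on these bounds by more than a constant factor, once $n$ exceeds a constant (Section 3.2).
- We show that calibration does not lower the worst-case order when $n\ge C/\varepsilon$, and that the corresponding PU regret has order $\varepsilon$ (Section 4.1).
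- We show that the zeroth-order approximation of Dembczyński et al. (2017) adds only $O(n^{-3/2})$ to the bound on expected regret. This is tight for $F_\beta$ and Jaccard (Section 4.2).
- We derive minimax learning rates on finite input spaces and, for sufficiently large test sets, on Hölder classes (Section 4.3).

## 2. Preliminaries and Problem Setup

Examples $(x,y)\in X\times\{0,1\}$ are drawn i.i.d. from $\mathbb P$. Write $\eta(x)=\mathbb P(y=1\mid x)$ and $p=\mathbb P(y=1)$. For a classifier $h$, let $u(h)=\mathbb P(h=1,y=1)$ and $v(h)=\mathbb P(h=1)$. A *model* is a fixed function $\hat\eta:X\to[0,1]$. Norms $\|\cdot\|_r$ are taken with respect to the marginal of $x$.

### 2.1. Overlap Metrics

**Definition 1.** An *overlap metric* has the form

$$\Phi(u,v,p)=g\Big(\frac{u}{v+\gamma p}\Big),$$

where $\gamma>0$ and $g:[0,\frac1{1+\gamma}]\to[0,1]$ is three times continuously differentiable with $g'>0$. The value $\Phi(0,0,0)\in[0,1]$ is arbitrary.

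The $F_\beta$-measure has $\gamma=\beta^2$ and $g(z)=(1+\beta^2)z$. Jaccard has $\gamma=1$ and $g(z)=z/(1-z)$. These metrics are scale invariant, so we may evaluate them on counts.

Throughout, $\Phi$ is an overlap metric and $p\ge p_0$ for a fixed $p_0\in(0,1/2]$. Unless stated otherwise, the positive constants $c,C,n_0$ and those hidden in $O(\cdot)$ and $\asymp$ depend only on $\Phi$ and $p_0$. Unnumbered constants may change between occurrences.

### 2.2. Regret under ETU and PU

For a labeling $\mathbf s\in\{0,1\}^n$, a vector $\mathbf e\in[0,1]^n$ and independent labels $y_i\sim\mathrm{Bernoulli}(e_i)$, define

$$G(\mathbf s,\mathbf e)=\mathbb E\,\Phi\Big(\sum_i s_iy_i,\sum_i s_i,\sum_i y_i\Big),\qquad 
\tilde G(\mathbf s,\mathbf e)=\Phi\Big(\sum_i s_ie_i,\sum_i s_i,\sum_i e_i\Big).$$

Let $\mathrm{Reg}(\mathbf s,\mathbf e)=\max_{\mathbf s'}G(\mathbf s',\mathbf e)-G(\mathbf s,\mathbf e)$. On test inputs $x_1,\dots,x_n$ we put $e_i=\eta(x_i)$ and $\hat e_i=\hat\eta(x_i)$.

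**Definition 2.** A *procedure* is a possibly randomized rule that receives the model, the marginal of $x$, and $m\ge0$ labeled examples independent of the test set.

- An ETU procedure also receives the test inputs and returns a labeling $\mathbf s$. Its regret is $R_n=\mathbb E\,\mathrm{Reg}(\mathbf s,\mathbf e)$.
- A PU procedure returns a classifier $\hat h$. Its regret is $\max_h\Phi(u(h),v(h),p)-\mathbb E\,\Phi(u(\hat h),v(\hat h),p)$.

The *plug-in rule* returns any maximizer of $G(\cdot,\hat{\mathbf e})$. The *zeroth-order rule* returns any maximizer of $\tilde G(\cdot,\hat{\mathbf e})$, which can be found in linear time after sorting. Neither uses the marginal or any labeled examples.

### 2.3. Thresholds

For $\mathbf e\ne0$, let

$$D(\mathbf s,\mathbf e)=\sum_i s_i+\gamma\sum_i e_i,\qquad z(\mathbf s,\mathbf e)=\frac{\sum_i s_ie_i}{D(\mathbf s,\mathbf e)},\qquad \theta(\mathbf e)=\max_{\mathbf s}z(\mathbf s,\mathbf e).$$

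Set $\theta(0)=0$, and define

$$s_i^\circ=\mathbb 1_{e_i>\theta(\mathbf e)},\qquad Z_t(e)=(e-t)_+-\gamma te .$$

The sum $\sum_iZ_t(e_i)$ equals $\max_{\mathbf s}D(\mathbf s,\mathbf e)(z(\mathbf s,\mathbf e)-t)$, so it vanishes at $t=\theta(\mathbf e)$. It follows that

$$D(\mathbf s,\mathbf e)\big(\theta(\mathbf e)-z(\mathbf s,\mathbf e)\big)=\sum_{i:\,s_i\ne s_i^\circ}|e_i-\theta(\mathbf e)|.\tag{1}$$

On $[0,1]^2$, the function $Z_t(e)$ is $(1+\gamma)$-Lipschitz in each argument and decreases in $t$ at rate at least $\gamma e$. Hence

$$\gamma\,|t-\theta(\mathbf e)|\sum_ie_i\ \le\ \Big|\sum_iZ_t(e_i)\Big|\ \le\ (1+\gamma)\,n\,|t-\theta(\mathbf e)|.\tag{2}$$

Both relations have population versions, with expectations in place of averages and threshold $\theta_{\mathbb P}=\max_h u(h)/(v(h)+\gamma p)$. This description of the threshold is known (Zhao et al., 2013; Lipton et al., 2014), and the population version of (1) is Lemma 1 of Chzhen (2019).

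## 3. Sharp Regret under Misspecification

For $r\in[1,\infty]$ and $\varepsilon\in(0,1]$, define

$$\psi_r(n,\varepsilon)=\varepsilon\min\big\{1,\ n^{-a}+(n\varepsilon^2)^{b}\big\},\qquad 
a=\min\Big\{\frac12,\,1-\frac1r\Big\},\quad b=\min\Big\{\frac12,\,\frac{r-1}{r+2}\Big\},$$

with $a=b=1/2$ for $r=\infty$. We show that $\psi_r$ is the order of the minimax regret.

| Norm | Order of $\psi_r$ for $n\le\varepsilon^{-2}$ | Best test size | Order at that size |
|---|---|---|---|
| $r=1$ | $\varepsilon$ | any | $\varepsilon$ |
| $r=2$ | $\varepsilon/\sqrt n+\varepsilon^{3/2}n^{1/4}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{4/3}$ |
| $4\le r\le\infty$ | $\varepsilon/\sqrt n+\varepsilon^2\sqrt n$ | $\varepsilon^{-1}$ | $\varepsilon^{3/2}$ |

*Table 1.* Special cases of the rate. For $n\ge\varepsilon^{-2}$ it equals $\varepsilon$ for every $r$.

### 3.1. Upper Bound

The starting point is that every distribution satisfies a form of the margin condition around the *test-set* threshold. All numbered results are proved in the Appendix.

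**Proposition 1.** For every distribution with $p\ge p_0$, every $n$ and every $w\ge0$,

$$\mathbb P\big(|\eta(x_1)-\theta(\mathbf e)|\le w\big)\le C\big(1/\sqrt n+w\sqrt n\big).$$

Around the population threshold $\theta_{\mathbb P}$, the corresponding probability can be a positive constant even at $w=0$. A refinement of Proposition 1, which also handles the dependence between the model errors and the threshold, gives our first main result.

**Theorem 1.** Let $r\in[1,\infty]$, $p\ge p_0$ and $\|\hat\eta-\eta\|_r\le\varepsilon\le1$. For every $n$:

(a) the plug-in rule satisfies $R_n\le C\psi_r(n,\varepsilon)$;

(b) the zeroth-order rule satisfies $R_n\le C\psi_r(n,\varepsilon)+Cn^{-3/2}$.

**Remark 1.** The conditions of Dembczyński et al. (2017), $p$-Lipschitzness and TP monotonicity, do not suffice for Theorem 1. Consider accuracy or balanced accuracy, with the latter set to a constant when a class is absent. Let $n\ge2$, $\varepsilon\le1/4$ and $\hat\eta\equiv1/2$. Let $\eta=1/2\pm\varepsilon$ with independent random signs on $n^2$ cells of equal mass.

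With probability at least $1/2$ the test inputs fall in distinct cells, and then the labels are independent fair coins. Given also that both classes occur, any procedure with $m=0$ has expected utility $1/2$, while $\mathbb 1_{\eta>1/2}$ has $1/2+\varepsilon$. The worst-case regret is thus at least $\varepsilon/4$ for every $n\ge2$.

### 3.2. Lower Bound

**Example.** Let a *cluster* $X_0\subset X$ have mass $q$, and let $\eta=\hat\eta=1$ outside it. On the cluster, the model is a constant $t$ and the truth is within $\delta$ of $t$. We choose $t$ so that the decision on the cluster is a tie when exactly $nq$ test inputs fall in it.

The cluster count fluctuates by about $\sqrt{nq}$, and the model error matters for about $1+n\delta$ of its values. On those test sets it costs about $q\delta$. This suggests a regret of order

$$B(q,\delta)=q\delta\,\min\Big\{1,\ \frac{1+n\delta}{\sqrt{nq}}\Big\}.\tag{3}$$

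Appendix C proves this lower bound and optimizes it subject to $\delta q^{1/r}\le\varepsilon$. When $\delta\ll1/n$, the perturbation is smaller than the error of the approximation $\tilde G$, so the tie must be arranged for the exact objective $G$.

**Theorem 2.** Let $r\in[1,\infty]$, $\varepsilon\in(0,1]$, $n\ge n_0$, and let $x$ be uniform on $[0,1]$. There are a model $\hat\eta$ and two conditional probabilities $\eta^\pm$, with $p\ge1/2$ and $\|\hat\eta-\eta^\pm\|_r\le\varepsilon$, such that every ETU procedure with $m=0$ has

$$R_n\ge c\,\psi_r(n,\varepsilon)$$

under one of them. If $r\ge2$, this remains true for all $m\le\varepsilon^{-2}$.

**Remark 2.** Requiring $\eta(x)$ to have a density, as in Assumption 1 of Dembczyński et al. (2017), does not change the order. Apply Theorem 2 with $\varepsilon/2$, and replace $\eta^\pm(x)$ by $(1-\zeta)\eta^\pm(x)+\zeta x$ for a small $\zeta>0$. By coupling the labels, the regret of any procedure changes by $O((n+m)\zeta)$.

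## 4. Algorithms: Calibration, Approximation and Learning

### 4.1. Calibration and Comparison with PU

Dembczyński et al. (2017) propose recalibration as a remedy for misspecification. Call a model *calibrated* if $\mathbb E[y\mid\hat\eta(x)]=\hat\eta(x)$.

**Theorem 3.** Let $r\in[1,\infty]$, $\varepsilon\in(0,1]$, and let $m$ be any finite number. Consider the worst case over distributions with $p\ge1/2$ and calibrated models with $\|\hat\eta-\eta\|_r\le\varepsilon$.

(a) If $n\ge C/\varepsilon$, every ETU procedure has worst-case regret at least $c\,\psi_r(n,\varepsilon)$.

(b) Every PU procedure has worst-case regret at least $c\varepsilon$.

Part (b) matches the known linear upper bounds for PU. For $r>1$ and $1\ll n\ll\varepsilon^{-2}$, the worst-case ETU regret is therefore of strictly smaller order than the worst-case PU regret.

**Remark 3.** We compare each procedure with the unrestricted optimum of its own framework. Dembczyński et al. (2017) compare with the best rule that thresholds $\hat\eta$, and against that benchmark PU threshold tuning has no bias. The two conclusions are thus compatible. Theorem 1 also bounds the ETU regret against their weaker benchmark, although their bound can be the smaller one for a well-calibrated model with large error.

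### 4.2. The Zeroth-Order Approximation

With exact probabilities, Theorem 3 of Dembczyński et al. (2017) gives error $O(1/n)$ for the zeroth-order approximation and $O(n^{-3/2})$ for the second-order one. Wang & Dai (2025) obtain a bound of the former order for a related approximation. Theorem 1(b) shows that, on average over test sets, the zeroth-order rule already has regret $O(n^{-3/2})$. This exponent cannot be improved.

**Proposition 2.** For $F_\beta$ or Jaccard and every $n\ge n_0$, there is a distribution with $p\ge1/2$ on which the zeroth-order rule with $\hat\eta=\eta$ has $R_n\ge cn^{-3/2}$.

### 4.3. Learning the Model

Suppose first that the model has excess logistic risk at most $\Lambda\le1$. Pinsker's inequality gives $\|\hat\eta-\eta\|_2^2\le\Lambda/2$, so the plug-in rule satisfies

$$R_n\le C\min\big\{\sqrt\Lambda,\ \sqrt{\Lambda/n}+n^{1/4}\Lambda^{3/4}\big\}.$$

The examples of Theorem 2 with $r=2$ have excess logistic risk $O(\varepsilon^2)$. This surrogate regret bound is therefore optimal for $n\ge n_0$.

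Next, consider learning from $m\ge1$ labeled examples. The constants below may also depend on the class of distributions.

**Corollary 1.** Assume $p\ge p_0$.

(a) Let $X$ have a fixed finite size of at least three, with every point having mass at least a sufficiently small constant. For $n\ge n_0$, the minimax ETU regret has order

$$\min\big\{m^{-1/2},\ (mn)^{-1/2}+\sqrt n/m\big\}.$$

(b) Let $\eta$ be $\alpha$-Hölder on $\mathbb R^d$, and let the marginal satisfy the strong density assumption of Audibert & Tsybakov (2007). Take the Hölder constant and the upper density bound sufficiently large, and the lower density bound and support regularity constants sufficiently small. Put $\varepsilon_m=m^{-\alpha/(2\alpha+d)}$. For $n\ge C/\varepsilon_m$, the minimax ETU regret has order

$$\min\big\{\varepsilon_m,\ \sqrt n\,\varepsilon_m^2\big\}.$$

With no margin assumption, these rates reach $m^{-3/4}$ at $n\asymp\sqrt m$ and $\varepsilon_m^{3/2}$ at $n\asymp1/\varepsilon_m$, respectively.

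## 5. Conclusions and Future Work

For overlap metrics, the worst-case cost of model error in ETU has order $\psi_r(n,\varepsilon)$ for $n\ge n_0$, and the ordinary plug-in rule attains it. We have not determined the sharp dependence on the class prior, or the rate for calibrated models when $n\ll1/\varepsilon$. It would also be useful to know exactly which metrics admit an improvement over the linear rate.

## Appendix A. The Objective on a Fixed Test Set

Let $\rho=p_0/4$ and $\mathcal E=\{\mathbf e\in[0,1]^n:\sum_i e_i\ge\rho n\}$. All lemmas assume $n\ge n_0$.

Let $\Delta_i(\mathbf s,\mathbf e)$ be the value of $G$ with $s_i$ set to $1$ minus its value with $s_i$ set to $0$. Define $\tilde\Delta_i$ in the same way from $\tilde G$. Write $\partial_j=\partial/\partial e_j$.

**Lemma 1.** For $\mathbf e\in\mathcal E$, any $\mathbf s$, and $i\ne j$:

(a) $c/n\le\partial_i\Delta_i\le C/n$, $\ |\partial_j\Delta_i|\le C/n^2$, and $|\partial_i\partial_jG|\le C/n^2$;

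(b) $|\Delta_i-\tilde\Delta_i|\le C/n^2$, and $\tilde\Delta_i=\kappa\,(e_i-z(\mathbf s,\mathbf e))$ for some $\kappa\in[c/n,C/n]$.

*Proof.* Consider the convex set of count vectors

$$K=\{(U,V,P):0\le U\le\min(V,P),\ V\le n,\ \rho n/2\le P\le n\}.$$

On $K$, the derivatives of $\Phi$ of order $k\le3$ are $O(n^{-k})$, and $\Phi_u\ge c/n$. By Hoeffding's inequality, the event $\Gamma=\{\sum_{l\ne i,j}y_l\ge\rho n/2\}$ fails with probability at most $e^{-cn}$. Since $\Phi$ is bounded, its complement contributes $O(e^{-cn})$ to the expectations below.

Put $W=\sum_{l\ne i}(s_ly_l,s_l,y_l)$ and

$$J(W,y)=\Phi(W+(y,1,y))-\Phi(W+(0,0,y)).$$

Then $\Delta_i=\mathbb EJ(W,y_i)$ and $\tilde\Delta_i=J(\mathbb EW,e_i)$. For $y\in[0,1]$, Taylor's theorem gives

$$J(W,y)=y\,\Phi_u(W)+\Phi_v(W)+O(n^{-2})$$

on $\Gamma$. The same expansion holds at the point $\mathbb EW$.

(a) Since $G$ is multilinear in $\mathbf e$, differentiating in $e_l$ takes the difference between $y_l=1$ and $y_l=0$. Thus $\partial_i\Delta_i=\mathbb E[\Phi_u(W)\mathbb 1_\Gamma]+O(n^{-2})$, which has order $1/n$. The other two quantities are expected second differences of $\Phi$ over parallelograms with bounded sides. On $\Gamma$ these parallelograms lie in $K$, so both quantities are $O(n^{-2})$.

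(b) Let $f=e_i\Phi_u+\Phi_v$. Since $y_i$ is independent of the other labels,

$$\Delta_i=\mathbb E[f(W)\mathbb 1_\Gamma]+O(n^{-2}),\qquad\tilde\Delta_i=f(\mathbb EW)+O(n^{-2}).$$

Expand $f$ around $\mathbb EW$. The linear term has mean zero, up to the exponentially small contribution of $\Gamma^c$. The remainder has mean $O(n^{-3})\,\mathbb E\|W-\mathbb EW\|^2=O(n^{-2})$. This proves the first claim.

Changing $s_i$ from $0$ to $1$ changes $z$ by $(e_i-z(\mathbf s,\mathbf e))/D'$. Here $D'=D(\mathbf s,\mathbf e)+1$ if $s_i=0$ in the given labeling, and $D'=D(\mathbf s,\mathbf e)-1$ otherwise. In both cases $\gamma\rho n\le D'\le(1+\gamma)n$. The mean value theorem for $g$ gives the second claim. ∎

**Lemma 2.** Let $\mathbf e\in\mathcal E$.

(a) Every labeling satisfies
$$\mathrm{Reg}(\mathbf s,\mathbf e)\ge\frac1n\sum_{i:\,s_i\ne s_i^\circ}\Big(c\,|e_i-\theta(\mathbf e)|-\frac Cn\Big).$$

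(b) If $\mathbf s$ maximizes $G(\cdot,\mathbf e)$ or $\tilde G(\cdot,\mathbf e)$, then $s_i=s^\circ_i$ whenever $|e_i-\theta(\mathbf e)|>C/n$.

*Proof.* Suppress $\mathbf e$ from the notation. We have $\tilde G(\mathbf s^\circ)-\tilde G(\mathbf s)\ge c(\theta-z(\mathbf s))$. Move from $\mathbf s$ to $\mathbf s^\circ$ one coordinate at a time and apply Lemma 1(b) to each step. This gives

$$G(\mathbf s^\circ)-G(\mathbf s)\ge c\,(\theta-z(\mathbf s))-Cn^{-2}\,\#\{i:s_i\ne s_i^\circ\}.$$

Together with (1), this proves (a).

These inequalities also show that either kind of maximizer has $0\le\theta-z(\mathbf s)\le C/n$. If $|e_i-\theta|$ exceeds a large enough multiple of $1/n$, Lemma 1(b) then shows that $\Delta_i$ and $\tilde\Delta_i$ have the sign of $e_i-\theta$. Optimality forces $s_i=s_i^\circ$. ∎

## Appendix B. Proofs of the Upper Bounds

The all-positive classifier shows that $\theta_{\mathbb P}\ge\theta_0:=p_0/(1+\gamma)$. In this appendix, let

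$$c_1=\frac{\gamma\theta_0^2}{6(1+\gamma)},\qquad A=\{x:|\eta(x)-\theta_{\mathbb P}|\le c_1\},\qquad q=\mathbb P(A).$$

Set $\lambda(x)=\sqrt{nq}$ on $A$ and $\lambda(x)=n$ elsewhere. If $q=0$, terms involving $A$ are omitted. Note that

$$\mathbb E[1/\lambda]\le\sqrt{q/n}+1/n\le2/\sqrt n.\tag{4}$$

**Lemma 3.** Let $\nu:X\to[0,1]$ have mean $\mu$, and let $L,k\ge1$. Fix $x_1$ and put $t=\eta(x_1)$. Over the draw of $x_3,\dots,x_n$,

$$\mathbb P\Big(\Big|\sum_{j\ge3}Z_t(e_j)\Big|\le L\Big(k+\sum_{j\ge3}\nu(x_j)\Big)\Big)\le\frac{CL\,(k+n\mu)}{\lambda(x_1)}.$$

*Proof.* Write $S=\sum_{j\ge3}Z_t(e_j)$.

*Case $x_1\in A$.* We have $\mathbb EZ_{\theta_{\mathbb P}}(\eta)=0$ and $Z_{\theta_{\mathbb P}}(\theta_{\mathbb P})=-\gamma\theta_{\mathbb P}^2$. By the Lipschitz property, every $x\in A$ satisfies

$$\mathbb EZ_t(\eta)-Z_t(\eta(x))\ge\gamma\theta_0^2-3(1+\gamma)c_1=\gamma\theta_0^2/2 .$$

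Hence $\mathrm{Var}\,Z_t(\eta)\ge cq$. As $Z_t$ is bounded, its third absolute central moment is at most $C$ times its variance. By the Berry–Esseen theorem, a sum of at least $n/3$ independent copies falls in any given interval of length $\ell$ with probability at most $C(1+\ell)/\sqrt{nq}$.

Split $\{3,\dots,n\}$ into two blocks of size at least $n/3$, and let $V_1,V_2$ be the sums of $\nu(x_j)$ over them. The event in the lemma implies that

$$|S|\le L(k+2V_1)\quad\text{or}\quad|S|\le L(k+2V_2).$$

Given the first block, the first inequality confines the sum over the second block to a fixed interval. Its probability is therefore at most $CL(k+\mathbb EV_1)/\sqrt{nq}$, and $\mathbb EV_1\le n\mu$. The second inequality is treated symmetrically.

*Case $x_1\notin A$.* The population version of (2) gives $|\mathbb EZ_t(\eta)|\ge\gamma p_0c_1$. By Hoeffding's inequality, $|S|\ge cn$ except with probability $e^{-cn}$. By Markov's inequality, $L(k+\sum_{j\ge3}\nu(x_j))\ge cn$ has probability at most $CL(k+n\mu)/n$. Adding the two probabilities proves the claim. ∎

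**Proof of Proposition 1.** For $n<n_0$ the claim is trivial. Otherwise, by (2), the event implies $|\sum_{j\ge3}Z_{e_1}(e_j)|\le C(1+nw)$. Apply Lemma 3 with $\nu=0$ and $k=1+nw$, and then use (4). ∎

**Proof of Theorem 1.** Let $\nu=|\hat\eta-\eta|$, $\mu=\mathbb E\nu$, $\nu_i=\nu(x_i)$ and $\bar\nu=\frac1n\sum_i\nu_i$. Let $\hat{\mathbf s}$ be the output of the rule. Put $\iota=0$ for the plug-in rule and $\iota=1$ for the zeroth-order rule.

*Step 1: degenerate cases.* Coupling the labels gives $|G(\mathbf s,\mathbf e)-G(\mathbf s,\hat{\mathbf e})|\le\sum_i\nu_i$. The regret of the plug-in rule on a test set is therefore at most $2\sum_i\nu_i$, and that of any rule is at most $1$. Since $\psi_r\ge\varepsilon/\sqrt n$, this settles $n<n_0$.

For $n\ge n_0$, let $F=\{\sum_ie_i\ge2\rho n\}$. This event fails with probability at most $e^{-cn}$, even conditionally on any one input. Its complement contributes at most $2n\varepsilon e^{-cn}$ in (a) and $e^{-cn}$ in (b). Both are within the claimed bounds.

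*Step 2: only inputs near the threshold matter.* For a large constant $C_1$, define

$$F_i=F\cap\big\{|e_i-\theta(\mathbf e)|\le C_1(\nu_i+\bar\nu+1/n)\big\}.$$

We claim that on $F$,

$$\mathrm{Reg}(\hat{\mathbf s},\mathbf e)\le\frac Cn\sum_i\Big(\nu_i+\bar\nu+\frac\iota n\Big)\mathbb 1_{F_i}.\tag{5}$$

If $\bar\nu>\rho$, this holds once $C,C_1\ge1/\rho$, because the right side is at least $1$.

Otherwise the segment from $\mathbf e$ to $\hat{\mathbf e}$ lies in $\mathcal E$. Applying (2) at $t=\theta(\hat{\mathbf e})$ gives $|\theta(\mathbf e)-\theta(\hat{\mathbf e})|\le C\bar\nu$. Let $\mathbf s^*$ maximize $G(\cdot,\mathbf e)$. If $s_i^*=1$ and $\hat s_i=0$, Lemma 2(b) gives

$$e_i\ge\theta(\mathbf e)-C/n,\qquad \hat e_i\le\theta(\hat{\mathbf e})+C/n,$$

so $F_i$ holds. The same is true for the opposite disagreement.

Now move from $\hat{\mathbf s}$ to $\mathbf s^*$ one coordinate at a time. The increments of $G(\cdot,\mathbf e)$ sum to the regret, while the increments of the rule's own objective sum to at most zero. By Lemma 1, the two increments at coordinate $i$ differ by at most $C(\nu_i+\bar\nu+\iota/n)/n$. This proves (5).

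*Step 3: averaging.* By exchangeability, the right side of (5) has expectation at most $C\,\mathbb E[(\nu_1+\nu_2+\iota/n)\mathbb 1_{F_1}]$. On $F_1$, (2) gives

$$\Big|\sum_{j\ge3}Z_{e_1}(e_j)\Big|\le C\Big(1+n\nu_1+\sum_{j\ge3}\nu_j\Big).$$

Define the functions $\xi=\nu+\mu$ and $\pi=\min\{1,(1+n\xi)/\lambda\}$ on $X$. Lemma 3 yields $\mathbb P(F_1\mid x_1,x_2)\le C\pi(x_1)$. The contribution of $F$ to $R_n$ is thus at most $C\,\mathbb E[(\xi+\iota/n)\pi]$.

Considering $\xi\ge1/n$ and $\xi<1/n$ separately gives $\pi/n\le\xi\pi+2/(n\lambda)$. By (4), the contribution of $F$ is at most

$$C\,\mathbb E[\xi\pi]+C\iota\,n^{-3/2}.$$

*Step 4: Hölder's inequality.* We have $\xi\le2$ and $\|\xi\|_r\le2\varepsilon$. In particular, $\mathbb E[\xi\pi]\le2\varepsilon$. Also,

$$\mathbb E[\xi\pi]\le\min\{1,(nq)^{-1/2}\}\,\mathbb E[\xi\mathbb 1_A]+\mathbb E\big[\xi\mathbb 1_A\min\{1,\xi\sqrt{n/q}\}\big]+\mathbb E[\xi/n+\xi^2].$$

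The definitions of $a$ and $b$ give

$$2a\le1,\qquad 2b\le1,\qquad a\le1-\frac1r,\qquad b\le1-\frac{1+2b}r .$$

The last inequality implies $1+2b\le r$. The first term is at most

$$(nq)^{-a}\cdot2\varepsilon q^{1-1/r}\le2\varepsilon n^{-a}.$$

The second term is at most

$$(n/q)^b\,\mathbb E[\xi^{1+2b}\mathbb 1_A]\le(n/q)^b(2\varepsilon)^{1+2b}q^{1-(1+2b)/r}\le4\varepsilon(n\varepsilon^2)^b .$$

Since $\xi^2\le2\xi^{1+2b}$, the third term is at most $2\varepsilon/n+8\varepsilon(n\varepsilon^2)^b$. Hence $\mathbb E[\xi\pi]\le C\psi_r(n,\varepsilon)$. ∎

## Appendix C. Proofs of the Lower Bounds

We use the methods of Le Cam and Assouad, together with the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6):

$$\int\min(dP,dP')\ge\tfrac12\exp(-\mathrm{KL}(P,P')).\tag{6}$$

### C.1. The Construction

The small constants $q_0\le1/8$, $c_2$ and $\delta_0\le1$ are fixed in the proofs below. They depend only on $\Phi$ and $p_0$, and we take $n_0\ge2/q_0$.

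The cluster $X_0$ has mass $q=N_0/n$, where $N_0$ is an integer with $2\le N_0\le q_0n$. Outside it, $\eta=\hat\eta=1$, so $p\ge1/2$. Let $N$ be the number of test inputs in the cluster. For every $w\ge0$,

$$\mathbb P\big(0\le N-N_0\le\min\{w,\sqrt{N_0}\}\big)\ge c\min\Big\{1,\frac{1+w}{\sqrt{N_0}}\Big\}.\tag{7}$$

To see this, note that $N_0$ is the mode of $N$, so Chebyshev's inequality gives $\mathbb P(N=N_0)\ge c/\sqrt{N_0}$. For integers $l\ge0$ with $l+1\le\sqrt{N_0}$,

$$\frac{\mathbb P(N=N_0+l+1)}{\mathbb P(N=N_0+l)}=\frac{1-l/(n-N_0)}{1+(l+1)/N_0}\ge e^{-3/\sqrt{N_0}}.$$

Thus every integer in the range of (7) has probability at least $c/\sqrt{N_0}$. On this range $N\le2q_0n\le n/4$, so all probability vectors considered below lie in $\mathcal E$.

Call a labeling *admissible* if it is positive outside the cluster. Adding a certain true positive never lowers $\Phi$. We may therefore assume that procedures return admissible labelings, and some admissible labeling is optimal.

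Suppose that the $N$ cluster entries of $\mathbf e$ all equal $t$. Then

$$\sum_iZ_t(e_i)=H(N,t):=(n-N)\big(1-(1+\gamma)t\big)-\gamma Nt^2 .$$

Every admissible $\mathbf s$ satisfies $D(\mathbf s,\mathbf e)(z(\mathbf s,\mathbf e)-t)=H(N,t)$. By Lemma 1(b), each cluster index $i$ then has

$$\Delta_i(\mathbf s,\mathbf e)=-\kappa'H(N,t)+O(n^{-2}),\qquad\kappa'\in[c/n^2,\,C/n^2].\tag{8}$$

The function $H$ is $C$-Lipschitz in $N$ and has slope at most $-n/2$ in $t$. Let $\tau$ be the root of $H(N_0,\cdot)$ in $[0,1]$, so that

$$(1-q)\big(1-(1+\gamma)\tau\big)=\gamma q\tau^2 .$$

Checking signs at the endpoints shows that $\tau\in[\frac1{2+2\gamma},\frac1{1+\gamma}]$. For small $\delta_0$ and large $n_0$, all cluster probabilities used below lie in a fixed compact subinterval of $(0,1)$. There, the KL divergence between Bernoulli laws is at most $C$ times the squared difference of their means.

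### C.2. Two Alternatives

**Lemma 4.** Let $0<\delta\le\delta_0$ and $mq\delta^2\le1$, and let $X_1\subset X_0$ have mass $q/2$. There is a value $t$ with the following property. If $\hat\eta=t$ on $X_0$ and $\eta^\pm=\hat\eta\pm\delta\mathbb 1_{X_1}$, then every ETU procedure has $R_n\ge cB(q,\delta)$ under one of $\eta^\pm$.

*Proof. Step 1: an exact tie.* Consider test sets with $N=N_0$ and constant cluster probability $t$. Let $I=\{t\in[0,1]:|H(N_0,t)|\le C_2\}$ for a large constant $C_2$. This is an interval of length $O(1/n)$ around $\tau$. By (8), the optimal admissible labeling selects no cluster point at the left end of $I$, and all of them at the right end.

Consider the set of $t\in I$ at which some optimal admissible labeling selects at most $N_0/2$ cluster points, and the set at which one selects at least $N_0/2$. These sets are closed and nonempty, and they cover $I$. They therefore intersect. Fix $t$ in the intersection.

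*Step 2: two nearly optimal labelings.* Let $T=\{i:x_i\in X_1\}$ and $l=N-N_0$. Call a test set *critical* if

$$0\le l\le\min\{c_2n\delta,\sqrt{N_0}\}\quad\text{and}\quad N/4\le|T|\le N/2 .$$

Given $N$, the count $|T|$ is $\mathrm{Bin}(N,1/2)$. The second condition has positive probability for each $N\ge2$, and this probability tends to $1/2$, so it is bounded below. By (7), a test set is critical with probability at least $c\min\{1,(1+n\delta)/\sqrt{nq}\}$.

On a critical test set there are admissible labelings $\mathbf s^+$ and $\mathbf s^-$, equal to $1$ and $0$ on $T$ respectively, such that

$$\mathrm{Reg}(\mathbf s^\pm,\hat{\mathbf e})\le CNl/n^2.\tag{9}$$

For $l=0$, permute the cluster entries of the two optimal labelings from Step 1. Since $|T|\le N/2$, the larger can be made to contain $T$ and the smaller to avoid it. For $l\ge1$, we have $|H(N,t)|\le Cl$. Any two admissible labelings differ in at most $N$ coordinates, so (8) shows that all of them satisfy (9).

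*Step 3: no labeling is good under both alternatives.* Put $\mathcal L(\mathbf s)=\sum_{i\in T}\partial_iG(\mathbf s,\hat{\mathbf e})$. Multilinearity and Lemma 1(a) give

$$G(\mathbf s,\mathbf e^\pm)=G(\mathbf s,\hat{\mathbf e})\pm\delta\mathcal L(\mathbf s)+O(\delta^2N^2/n^2).$$

Fix $i\in T$. Passing from $\mathbf s^-$ to $\mathbf s^+$ turns coordinate $i$ on and changes at most $N$ others. By Lemma 1(a), this raises $\partial_iG$ by at least $c/n-CN/n^2$. For small $q_0$ we obtain $\mathcal L(\mathbf s^+)-\mathcal L(\mathbf s^-)\ge cN/n$. Consequently, every $\mathbf s$ satisfies

$$\begin{aligned}
\mathrm{Reg}(\mathbf s,\mathbf e^+)+\mathrm{Reg}(\mathbf s,\mathbf e^-)
&\ge G(\mathbf s^+,\mathbf e^+)+G(\mathbf s^-,\mathbf e^-)-G(\mathbf s,\mathbf e^+)-G(\mathbf s,\mathbf e^-)\\
&\ge\frac{c\delta N}{n}-\frac{CNl}{n^2}-\frac{C\delta^2N^2}{n^2}.
\end{aligned}$$

For small $c_2$ and $\delta_0$, this is at least $cq\delta$.

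*Step 4: labeled examples.* The two laws of the labeled sample have KL divergence at most $Cmq\delta^2\le C$. By (6), their common part has mass at least $c$. The test inputs and the procedure's internal randomness have the same law under both alternatives. Integrating the bound of Step 3 over the common part and over critical test sets shows that the two regrets sum to at least $cB(q,\delta)$. ∎

**Proof of Theorem 2.** Take $X_0=[0,q]$ and $X_1=[0,q/2]$. For $Q\in[1/n,1]$ with $\varepsilon Q^{-1/r}\le1$, choose

$$N_0=\max\{2,\lfloor q_0nQ\rfloor\},\qquad\delta=\tfrac12\delta_0\,\varepsilon\,Q^{-1/r}.\tag{10}$$

Then $q_0Q/2\le q\le2Q$ and $\delta q^{1/r}\le\varepsilon$. If $r\ge2$, we also have $q\delta^2\le\varepsilon^2$. So Lemma 4 applies under either assumption on $m$.

The choice $Q=1$ gives

$$B(q,\delta)\ge c\,\varepsilon\min\big\{1,\ n^{-1/2}+(n\varepsilon^2)^{1/2}\big\}.$$

This suffices if $r\ge4$ or $n\varepsilon^2\ge1$.

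Otherwise, consider also $Q=\max\{1/n,(n\varepsilon^2)^{r/(r+2)}\}$. This choice is allowed, because $\varepsilon Q^{-1/r}\le(\varepsilon^r/n)^{1/(r+2)}\le1$. If $Q=1/n$, then $nq=2$. If $Q>1/n$, then $\varepsilon Q^{-1/r}=\sqrt{Q/n}$, so $n\delta\asymp\sqrt{nq}$. In both cases the minimum in (3) is at least $c$, and

$$B(q,\delta)\ge c\,\varepsilon\,Q^{1-1/r}=c\,\varepsilon\max\big\{n^{-(1-1/r)},\ (n\varepsilon^2)^{(r-1)/(r+2)}\big\}.$$

The larger of the two bounds is at least $c\,\psi_r(n,\varepsilon)$. ∎

### C.3. Many Alternatives

Let $f_1,\dots,f_M:X_0\to[-1,1]$ be nonzero on disjoint sets $S_1,\dots,S_M$. For independent uniform signs $\sigma_k$, put $f=\sum_k\sigma_kf_k$. On the cluster, set $\hat\eta=\tau$ and $\eta=\tau+\delta f$.

**Lemma 5.** Suppose that $0<\delta\le\delta_0$, that $m\delta^2\,\mathbb P(S_k)\le1$ for all $k$, and that $\mathbb P(x\in X_0,|f(x)|=1)\ge\omega q$ for some $\omega>0$. On average over the signs:

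(a) if $n\delta\ge C/\omega$, every ETU procedure has $R_n\ge c\,\omega B(q,\delta)$;

(b) every PU procedure has regret at least $c\,\omega q\delta$. Here $q\in(0,q_0]$ may be arbitrary.

*Proof.* Call a prediction at a point with $|f(x)|=1$ a *mistake* if it differs from $\mathbb 1_{f(x)=1}$. Fix the test inputs, a point $x\in S_k$ of this kind, and all signs except $\sigma_k$. The two possible laws of the labeled sample have KL divergence at most $C$. By (6), the prediction at $x$ is a mistake with probability at least $c$.

(a) Consider the event in (7) with $w=c_2n\delta$, which depends only on $N$. On it, for every choice of signs,

$$\Big|\sum_iZ_\tau(e_i)\Big|\le|H(N,\tau)|+(1+\gamma)N\delta\le C(c_2+q_0)\,n\delta .$$

For small $c_2$ and $q_0$, (2) gives $|\theta(\mathbf e)-\tau|\le\delta/2$. Each mistake is therefore a disagreement with $\mathbf s^\circ$ at distance at least $\delta/2$ from the threshold. An admissible labeling disagrees with $\mathbf s^\circ$ in at most $N$ places, so Lemma 2(a) gives

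$$\mathrm{Reg}(\mathbf s,\mathbf e)\ge\frac{c\delta}{n}\,\#\{\text{mistakes}\}-\frac{CN}{n^2}.$$

Given $N$, the expected number of mistakes is at least $c\omega N$. If $n\delta\ge C/\omega$ for a large enough $C$, the conditional regret is at least $c\omega q\delta$. Regret is nonnegative off the event, so (7) completes the proof.

(b) The definition of $\tau$ gives $|\mathbb EZ_\tau(\eta)|\le(1+\gamma)q\delta$. For small $q_0$, the population version of (2) gives $|\theta_{\mathbb P}-\tau|\le\delta/2$. By the population version of (1), the regret is at least $c\delta$ times the mass of the mistakes. That mass has expectation at least $c\omega q$. ∎

**Proof of Theorem 3.** Let $x$ be uniform on $[0,1]$, and divide $X_0=[0,q]$ into $M=m+1$ equal intervals. Let $f_k$ equal $1$ on the left half of the $k$th interval and $-1$ on its right half. The model is then calibrated for every choice of signs, and Lemma 5 applies with $\omega=1$.

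For (a), choose $q$ and $\delta$ as in the proof of Theorem 2. Then $\|\hat\eta-\eta\|_r=\delta q^{1/r}\le\varepsilon$ and $B(q,\delta)\ge c\psi_r(n,\varepsilon)$. By (10), $\delta\ge\delta_0\varepsilon/2$, so the assumption $n\ge C/\varepsilon$ gives the required bound on $n\delta$.

For (b), take $q=q_0$ and $\delta=\delta_0\varepsilon$. ∎

## Appendix D. Approximation and Learning Rates

**Proof of Proposition 2.** Take $N_0=\lfloor q_0n\rfloor$, and first let $\eta=\tau$ on the cluster. Condition on $N=N_0$. Write $k=n-N_0$, and let $Y\sim\mathrm{Bin}(N_0,\tau)$ be the number of positives in the cluster. Rejecting and accepting the whole cluster give the respective utilities

$$\varphi_0(Y)=\Phi(k,k,k+Y),\qquad\varphi_1(Y)=\Phi(k+Y,n,k+Y).$$

Since $H(N_0,\tau)=0$, both functions equal $g(\tau)$ at $\mathbb EY$. Explicitly,

$$F_\beta:\quad\varphi_0=\frac{(1+\gamma)k}{(1+\gamma)k+\gamma Y},\quad\varphi_1=\frac{(1+\gamma)(k+Y)}{n+\gamma(k+Y)};\qquad\text{Jaccard}:\quad\varphi_0=\frac k{k+Y},\quad\varphi_1=\frac{k+Y}n .$$

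In both cases $\varphi_1$ is concave and $\varphi_0''\ge c/n^2$ on $[0,N_0]$. Therefore

$$\mathbb E\varphi_0(Y)-\mathbb E\varphi_1(Y)\ge c\,\mathrm{Var}(Y)/n^2\ge c/n .$$

Now raise the cluster probability to a value $t$ slightly above $\tau$. By continuity, at least half of this gap remains. But $H(N_0,t)<0$, so $\theta(\mathbf e)<t$, and (1) shows that the zeroth-order rule accepts the whole cluster. It thus loses $c/n$ on the event $N=N_0$, which has probability at least $c/\sqrt n$ by (7). ∎

**Proof of Corollary 1.** In (a), put $\varepsilon_m=m^{-1/2}$.

*Upper bounds.* In both settings there is an estimator with $\mathbb E\|\hat\eta-\eta\|_4^4\le C\varepsilon_m^4$.

In (a), use the empirical label frequency at each point, and any value in $[0,1]$ at unseen points. Each point appears at least $cm$ times except with probability $e^{-cm}$. The average of $k$ labels has fourth central moment $O(k^{-2})$, which gives the moment bound.

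In (b), use the local polynomial estimator of Audibert & Tsybakov (2007, Theorem 3.2). Uniformly over the class, for almost every $x$ and all $w>0$, it satisfies

$$\mathbb P\big(|\hat\eta(x)-\eta(x)|\ge w\big)\le C\exp(-cw^2/\varepsilon_m^2).$$

Integrating this tail gives the moment bound.

Apply Theorem 1(a) with $r=4$ conditionally on the training sample. Jensen's inequality then yields

$$R_n\le C\min\big\{\varepsilon_m,\ \varepsilon_m/\sqrt n+\sqrt n\,\varepsilon_m^2\big\}.$$

For $n\ge1/\varepsilon_m$, the term $\varepsilon_m/\sqrt n$ is dominated by $\sqrt n\,\varepsilon_m^2$.

*Lower bound in (a).* Use Lemma 4 with the parameters (10), taking $Q=1$ and $\varepsilon=\varepsilon_m$. Let the two halves of the cluster be two points of $X$, and spread the remaining mass evenly over the other points. All masses are then bounded below by a constant, and $B(q,\delta)$ has the claimed order.

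*Lower bound in (b).* Take $N_0=\lfloor q_0n\rfloor$. Spread mass $q$ uniformly on $X_0=[0,1]^d$ and mass $1-q$ uniformly on $[2,3]^d$. Extend $\hat\eta$, which equals $\tau$ and $1$ on these cubes, to a smooth function with values in $[\tau,1]$ and bounded derivatives.

Divide $X_0$ into cubes of side $\ell=1/\lceil m^{1/(2\alpha+d)}\rceil$. Let each $f_k$ be a rescaled copy of a fixed smooth bump that is supported inside its cube and equals $1$ on the central cube of side $\ell/2$. With $\delta=\delta_0\ell^\alpha\asymp\varepsilon_m$, all the resulting functions $\eta$ have Hölder constants bounded independently of $m$ and $n$. Moreover, $m\delta^2\ell^d\le1$. For $n\ge C/\varepsilon_m$, Lemma 5(a) with $\omega=2^{-d}$ gives

$$R_n\ge c\min\big\{\varepsilon_m,\ \sqrt n\,\varepsilon_m^2\big\}$$

for some choice of signs. ∎
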